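# On the Number of Snapshots Needed to Discern a Topology Change in Networked LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discernibility of a topology change is defined by comparing entire trajectories. This article asks how many noise-free snapshots of the full state give the same verdict for every initial state. For continuous-time consensus on an undirected graph in which $r$ edges are disconnected or weakened, we prove that any $2r-1$ snapshots suffice, whatever the size of the network. If the snapshots are equally spaced from the time of the change, $\lfloor 3r/2\rfloor$ suffice, and $r$ may be necessary. For the same changes and arbitrary identical agents of order $n$, $3n^4r$ snapshots suffice under a sampling condition: a Nyquist-type bound in continuous time, or positive eigenvalues and well separated samples in discrete time. No size-independent bound exists if an undirected edge is moved or a directed edge is disconnected. For directed consensus networks, under the same sampling condition, we find the exact number of snapshots for a single edge. If the original graph has a spanning tree and a change of rank $r$ leaves no nonzero Laplacian eigenvalue in common, $2r-1$ snapshots suffice, and in continuous time this is optimal.

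## 1. Introduction

A distributed system relies on its communication graph, so the loss of a link should be noticed quickly. Discernibility theory determines when this is possible in principle, by asking whether the nominal and the modified network can generate the same trajectory. A monitor, however, sees the network only at finitely many instants, and two different trajectories may cross at exactly those instants.

Eigenspace conditions for discernibility were obtained by Battistelli and Tesi [1, 2], corrected in part by Roy and Xue [13], and extended to directed graphs by Hao et al. [8]. Parlangeli and Valcher [11] studied edge disconnections in discrete-time consensus networks. Fattore and Valcher [6] recently characterized *dynamical discernibility* and *discernibility modulo synchronization*, which require that only consensus states, respectively synchronized states, be indiscernible.

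Sampled measurements are considered in [1, Lemma 1], which allows noise and partial measurements but uses at least twice as many samples as there are nodes. The general results of Wang et al. [15] on observability under irregular sampling also need a number of samples that grows with the state dimension. Shaked and Routtenberg [14] identify disconnections from graph filter outputs in a statistical setting, rather than for every initial state.

These sample counts do not use the fact that a fault involves few edges. We therefore ask: *how many times can the two trajectories meet without being identical?* For undirected graphs and semidefinite changes of the Laplacian, such as disconnections, we show that under Assumption 1 below the answer is bounded independently of the number of agents (Theorems 9 and 11). For directed graphs we obtain exact results for changes of rank one (Theorem 5) and for consensus networks with no common nonzero eigenvalue (Theorem 6). To the best of our knowledge, size-independent bounds for several edges or for higher-order agents have not appeared before.

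Two ingredients are borrowed. The first is the Pólya–Szegő bound on the zeros of exponential polynomials [12]. It is used in the time variable in [15], whereas we use it in the spectral variable. The second is that a low-rank update changes a matrix polynomial only within a small Krylov space [3, 4]. The simplest case, one undirected edge in a consensus network, amounts to the nonsingularity of a Loewner matrix of the exponential. This follows from classical zero counting of the kind used in [5], and we claim no novelty for it.

Section 2 states the problem. Sections 3 and 4 treat directed and undirected graphs, respectively, and Section 5 lists what remains open. The classical results we use are stated in the Appendix.

**Notation.** We write $[h,k]=\{h,\dots,k\}$. The vectors $\mathbf 1$ and $e_i$ are the all-one and canonical vectors, $\sigma(M)$ is the spectrum of $M$, and $\otimes$ is the Kronecker product. Transposition never includes conjugation. The Laplacian of a weighted directed graph is defined by $[\mathcal Lx]_i=\sum_j w_{ij}(x_i-x_j)$, where $w_{ij}\ge0$ is the weight of the edge $(j,i)$. Zeros are counted with multiplicity.

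## 2. The effect of sampling on the discernibility of a topology change

Consider $N$ identical agents described by $A,B\in\mathbb R^{n\times n}$, with $B\neq0$, and a topology change $\mathcal L\to\bar{\mathcal L}\ne\mathcal L$. Set
$$\Phi=I_N\otimes A-\mathcal L\otimes B,\qquad \bar\Phi=I_N\otimes A-\bar{\mathcal L}\otimes B .$$
The nominal multi-agent system (MAS) is $\dot x=\Phi x$ or $x(t+1)=\Phi x(t)$, and the modified one has $\bar\Phi$ in place of $\Phi$. The consensus models correspond to $n=1$, with $(A,B)=(0,1)$ in continuous time and $(A,B)=(1,\alpha)$, $\alpha>0$, in discrete time. Throughout,
$$\Delta=\mathcal L-\bar{\mathcal L},\quad r=\operatorname{rank}\Delta,\quad b=\operatorname{rank}B,\quad q=rb,\quad d=nN,\quad \Sigma=\sigma(\Phi)\cup\sigma(\bar\Phi).$$
Thus $q=\operatorname{rank}(\Phi-\bar\Phi)$, and $r$ is at most the number of modified edges.

A state $x\in\mathbb R^d$ is *indiscernible* if the two trajectories starting from it coincide, that is, if $\Phi^jx=\bar\Phi^jx$ for all $j\ge 0$. These states form the unobservable subspace of $(\Phi,\Phi-\bar\Phi)$ [6].

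A *schedule of $k\ge1$ snapshots* is a sequence of times $0=t_0<t_1<\dots<t_k$, where $t_0$ is the time of the change. Put $g_j(z)=e^{t_jz}$ in continuous time and $g_j(z)=z^{t_j}$ in discrete time.

**Definition 1 (Conclusive schedule).** A state $x\in\mathbb R^d$ is *hidden* if $g_j(\Phi)x=g_j(\bar\Phi)x$ for all $j\in[1,k]$. The schedule is *conclusive* if every hidden state is indiscernible.

In particular, if the two MASs are discernible modulo synchronization, a conclusive schedule reveals the change from every non-synchronized state.

**Assumption 1.** In continuous time, $t_k|\operatorname{Im}\mu|<\pi$ for every $\mu\in\Sigma$. In discrete time, $\Sigma\subset(0,\infty)$ and $t_j-t_{j-1}\ge d$ for every $j\in[1,k]$.

**Remark 2.** In continuous time the assumption is automatic when $\Sigma$ is real, as it is for undirected consensus. In general $|\operatorname{Im}\mu|\le\|A\|+2\delta\|B\|$, where $\delta$ is the largest weighted in-degree in the two graphs, so it can be enforced without reference to $N$. In discrete time some spacing is unavoidable, since the schedule $1,\dots,k$ hides a subspace of codimension at most $kq$.

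Let $\mathcal H$ be the algebra of germs of holomorphic functions at the finite set $\Sigma$. If $\psi$ is a polynomial with all its roots in $\Sigma$, then $\mathcal H/\psi\mathcal H$ has dimension $\deg\psi$, and each class contains a polynomial. For a given state $x$, define
$$E(f)=f(\Phi)x-f(\bar\Phi)x,\qquad \mathcal F_m=\operatorname{span}_{\mathbb C}\{z^ig_j:\ i\in[0,m],\ j\in[0,k]\}.$$
Then $x$ is hidden if and only if $E(\mathcal F_0)=0$, and indiscernible if and only if $E(\mathcal H)=0$. Our upper bounds compare the growth of $\mathcal F_m$ with that of its image.

**Lemma 3.** *Let Assumption 1 hold.*

*i) For $m\le d-1$, a nontrivial combination of the generators of $\mathcal F_m$ has fewer than $(m+1)(k+1)$ zeros in $\Sigma$.*

*ii) Let $\psi$ have degree $D\in[1,d(k+1)]$ and all its roots in $\Sigma$. If $m=\lfloor (D-1)/(k+1)\rfloor$, then $\mathcal F_m$ maps onto $\mathcal H/\psi\mathcal H$.*

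*Proof.* i) In continuous time this is Lemma A.1. In discrete time the exponents $t_j+i$ are distinct, and Lemma A.1 applies on the real line after the substitution $z=e^y$.

ii) We have $m\le d-1$. Repeat a root of $\psi$ to obtain a multiple $\tilde\psi$ of degree $(m+1)(k+1)$. By i), the map $\mathcal F_m\to\mathcal H/\tilde\psi\mathcal H$ is injective between spaces of equal dimension, hence onto. ∎

The lemma also applies to every initial segment of the schedule.

**Lemma 4.** *If $x$ is hidden, then $\dim E(\mathcal F_m)\le mq$ for every $m\ge0$.*

*Proof.* For every $f\in\mathcal H$,
$$E(zf)=\bar\Phi E(f)+(\Phi-\bar\Phi)f(\Phi)x.\tag{1}$$
Since $\mathcal F_{m+1}=\mathcal F_0+z\mathcal F_m$ and $E(\mathcal F_0)=0$, we get $E(\mathcal F_{m+1})\subseteq\bar\Phi E(\mathcal F_m)+\operatorname{im}(\Phi-\bar\Phi)$. The claim follows by induction. ∎

## 3. Conclusive schedules for directed graphs

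### 3.1 Single edge disconnection or change of weight

If one edge is modified and $B$ has rank one, then $q=1$. In this case the problem has an exact solution.

**Theorem 5.** *Let Assumption 1 hold, and let $\Phi-\bar\Phi=uv^\top$. Denote by $n_r$ the dimension of the reachable subspace of $(\Phi,u)$, and by $n_o$ the rank of the observability matrix of $(\Phi,v^\top)$. The schedule is conclusive if and only if $k\,n_r\ge n_o$.*

*Proof.* The pairs $(\Phi,u)$ and $(\bar\Phi,u)$ differ by feedback, so they have the same reachable subspace $\mathcal U$. By (1), $E$ takes values in its complexification, also denoted by $\mathcal U$.

*Necessity:* The hidden states form a subspace of codimension at most $kn_r$. The indiscernible states form one of codimension $n_o$.

*Sufficiency:* Suppose that $x$ is hidden but not indiscernible. Let $j$ be the least index with $c=v^\top\Phi^jx\ne0$. By (1), $E(z^{j+1+l})$ equals $c\,\bar\Phi^lu$ plus a combination of $u,\dots,\bar\Phi^{l-1}u$. Hence $E(\mathcal H)=\mathcal U$.

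Let $\psi_o$ be the characteristic polynomial of $\Phi$ on the quotient by the unobservable subspace, and $\psi_r$ that of $\bar\Phi$ on $\mathcal U$. For $f\in\psi_o\mathcal H$ we have $v^\top f(\Phi)=0$, so $E(zf)=\bar\Phi E(f)$. Therefore $E$ vanishes on $\psi_r\psi_o\mathcal H$. Lemmas 3 and 4 give
$$n_r=\dim E(\mathcal H)\le\frac{n_r+n_o-1}{k+1},$$
that is, $kn_r<n_o$. ∎

**Example 1.** Consider a dynamically discernible change of the directed edge $(j,i)$ in a consensus network. Then $n_o=N-1$ and $u=e_i$, so exactly $\lceil (N-1)/n_r\rceil$ snapshots are needed. For the disconnection of the last edge of the unweighted directed path $1\to2\to\dots\to N$, one has $n_o=N-1$ and $n_r=1$. This single fault requires $N-1$ snapshots.

### 3.2 Conditions on the spectra of the two Laplacians

In Example 1 the change leaves almost all eigenvalues in place. We now consider the opposite situation.

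**Theorem 6.** *Consider a consensus model in which the graph of $\mathcal L$ has a spanning tree, and $\mathcal L,\bar{\mathcal L}$ have no common nonzero eigenvalue.*

*i) If Assumption 1 holds and $k\ge2r-1$, only consensus states are hidden.*

*ii) For every $r\ge2$ and every continuous-time schedule with $k=2r-2$, there is such a pair of Laplacians, with real spectra and $\operatorname{rank}\Delta=r$, for which a non-consensus state is hidden.*

*Proof.* i) The maps $\Phi',\bar\Phi'$ induced on $\mathbb C^N/\operatorname{span}(\mathbf 1)$ have disjoint spectra, because $0$ is a simple eigenvalue of $\mathcal L$. Their difference has rank at most $r$. Suppose that a hidden state has class $\xi\ne0$, and define $E$ from $\Phi',\bar\Phi',\xi$.

Let $\psi_1,\psi_2$ be the minimal polynomials of $\xi$ under the two maps, and let $D=\deg(\psi_1\psi_2)$. Then $E$ vanishes on $\psi_1\psi_2\mathcal H$. Since $\psi_1,\psi_2$ are coprime, $E(\psi_2\mathcal H)$ is the $\Phi'$-cyclic subspace of $\xi$, of dimension $\deg\psi_1$. Likewise $\dim E(\psi_1\mathcal H)=\deg\psi_2$. With $m$ as in Lemma 3, we reach the contradiction
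$$D/2\le\dim E(\mathcal H)=\dim E(\mathcal F_m)\le mr<\frac{rD}{k+1}\le D/2 .$$

ii) Take $M_1,M_2\in\mathbb R^{\ell\times\ell}$ and $\xi$ from Lemma A.4, and identify $\mathbb R^\ell$ with $\mathbf 1^\perp\subset\mathbb R^N$, where $N=\ell+1$. Let $\mathcal L$ and $\bar{\mathcal L}$ annihilate $\mathbf 1$ and act on $\mathbf 1^\perp$ as $cI-M_1$ and $cI-M_2$. Their off-diagonal entries are $-c/N+O(1)$. For large $c$ they are therefore Laplacians of complete directed graphs, with the required spectra, and $\xi$ is hidden. Their difference has rank at most $r$, and by i) the rank cannot be smaller. ∎

## 4. Conclusive schedules for undirected graphs

For undirected graphs, the hypothesis that the spectra are disjoint can be replaced by a sign condition on the change.

**Assumption 2.** $\mathcal L$ and $\bar{\mathcal L}$ are symmetric, and $\Delta$ is positive or negative semidefinite.

This covers the disconnection or weakening of any set of edges, node disconnections, and the addition of any set of edges. Neither connectivity nor dynamical discernibility is required.

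### 4.1 The case of reciprocal agents

**Definition 7 (Reciprocal agent).** The pair $(A,B)$ is *reciprocal* if there is a real symmetric matrix $T$ such that $TA$ is symmetric, $TB$ is symmetric positive semidefinite, and $\ker TB=\ker B$.

**Lemma 8.** *The pair $(A,B)$ is reciprocal in each of the following cases:*

*i) $A$ and $B$ are symmetric, and $B$ is positive semidefinite.*

*ii) $B=B_1B_2^\top$, with $B_1,B_2\in\mathbb R^n$ and $(A,B_1)$ reachable.*

*Proof.* For i), take $T=I$. For ii), define $T$ by $TA^iB_1=(A^\top)^iB_2$ for $i\in[0,n-1]$. By the Cayley–Hamilton theorem this holds for all $i$, so $TA=A^\top T$. The number $(A^jB_1)^\top TA^iB_1$ depends only on $i+j$, so $T$ is symmetric. Finally, $TB=B_2B_2^\top$. ∎

Case i) includes both consensus models. Case ii) includes all reachable single-input agents with a static diffusive protocol.

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let $(A,B)$ be reciprocal. The schedule is conclusive in each of the following cases:*

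*i) $k\ge2q-1$.*

*ii) $t_j=j\tau$ for all $j\in[0,k]$, and $k\ge\lfloor3q/2\rfloor$.*

*Proof.* Let $x$ be hidden, and set $S=I_N\otimes T$ and $\nu(f)=x^\top SE(f)$. Since $S$, $S\Phi$ and $S\bar\Phi$ are symmetric,
$$\nu(fg)=(f(\Phi)x)^\top S\,g(\Phi)x-(f(\bar\Phi)x)^\top S\,g(\bar\Phi)x.\tag{2}$$

It suffices to prove that $\nu=0$. Indeed, if $\nu=0$ and $y=\Phi^jx=\bar\Phi^jx$, then (2) gives
$$0=\nu(z^jz^{j+1})=-y^\top(\Delta\otimes TB)y.$$
By semidefiniteness $(\Delta\otimes TB)y=0$, and hence $(\Delta\otimes B)y=0$. Thus $\Phi^{j+1}x=\bar\Phi^{j+1}x$, and $x$ is indiscernible by induction.

Suppose, then, that $\nu\ne0$. The ideal $\{f:\nu(f\mathcal H)=0\}$ contains the product of the characteristic polynomials of $\Phi$ and $\bar\Phi$. It therefore equals $\psi\mathcal H$, where $\psi$ has degree $D\in[1,2d]$ and all its roots in $\Sigma$. The bilinear form $\nu(fg)$ is nondegenerate on $\mathcal H/\psi\mathcal H$. Consequently:

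(∗) *A subspace of $\mathcal H/\psi\mathcal H$ on which the form vanishes identically has dimension at most $D/2$.*

**Case i).** Let $m=\lfloor(D-1)/(k+1)\rfloor$. By Lemmas 3 and 4, the image of $\mathcal F_m\cap\ker E$ in $\mathcal H/\psi\mathcal H$ has dimension at least $D-mq>D/2$. By (2) the form vanishes on this image, contradicting (∗).

**Case ii).** Put $w=g_1$, so that $g_j=w^j$. Polynomials in $z,w$ are treated as formal, and $w=g_1(z)$ is substituted when they are regarded as elements of $\mathcal H$.

*Step 1: an algebraic relation between $z$ and $w$.* For $l\in[0,2k]$, consider the rational function $\gamma_l(\zeta)=\nu\big(w^l/(\zeta-z)\big)$. With $x_j=g_j(\Phi)x=g_j(\bar\Phi)x$, identity (2) gives
$$\gamma_{i+j}(\zeta)=x_i^\top S\big[(\zeta I-\Phi)^{-1}-(\zeta I-\bar\Phi)^{-1}\big]x_j,\qquad i,j\in[0,k].$$
The bracket has rank $q$. Hence the Hankel matrix $\Gamma=[\gamma_{i+j}]$ has rank $\rho\le q\le k$ over $\mathbb C(\zeta)$. Also $\rho\ge1$, since the coefficients of $\gamma_0$ at infinity are the numbers $\nu(z^i)$.

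Lemma A.2 provides a nonzero polynomial $p(\zeta,w)$, of degree at most $\rho$ in $w$, such that
$$\nu\big(p(\zeta,w)\,w^l/(\zeta-z)\big)=0,\qquad l\in[0,2k-\rho].\tag{3}$$
Normalize $p$ so that the coefficients of the powers of $w$ are polynomials in $\zeta$ with no common factor. Write $p=\sum_{i=0}^sa_i(w)\zeta^i$, with $a_s\ne0$.

For any polynomial $P$, set $\partial_\zeta P=(P(\zeta,w)-P(z,w))/(\zeta-z)$. Then
$$\nu\Big(\frac{P(\zeta,w)w^l}{\zeta-z}\Big)=\nu(w^l\,\partial_\zeta P)+\nu\Big(\frac{P(z,w)w^l}{\zeta-z}\Big).\tag{4}$$
On the right, the first term is polynomial in $\zeta$ and the second is strictly proper. For $P=p$ and $l\le2k-\rho$, both therefore vanish by (3). Now
$$\partial_\zeta p=\sum_{i=1}^sh_i\,\zeta^{s-i},\qquad h_i=a_sz^{i-1}+a_{s-1}z^{i-2}+\dots+a_{s-i+1},$$
and so
$$p(z,w)\in\psi\mathcal H,\qquad \nu(h_iw^l)=0\quad\text{for } i\in[1,s],\ l\in[0,2k-\rho].\tag{5}$$

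If $s=0$, then $p\in\mathcal F_0$, and Lemma 3 gives $D\le k$. Then $\mathcal F_0$ maps onto $\mathcal H/\psi\mathcal H$, which forces $\nu=0$. Hence $s\ge1$.

*Step 2: a large subspace on which the form vanishes.* Put $c=k+1-\rho$. Let $\mathcal V$ be the span of the polynomials
$$w^l\quad(l\in[0,k]),\qquad h_iw^j\quad(i\in[2,s],\ j\in[0,c-1]).$$
Their leading terms in $z$ show that they are independent, so $\dim\mathcal V=cs+\rho$. The polynomials $h_1w^j=a_sw^j$, $j<c$, also belong to $\mathcal V$. It follows that, for $P\in\mathcal V$, every coefficient of $\partial_\zeta P$ as a polynomial in $\zeta$ belongs to $\mathcal V$.

We claim that the form vanishes on $\mathcal V$. Products of two generators of the first kind are covered by (2), and mixed products by (5). For the remaining ones, note that $\partial_\zeta p\equiv p(\zeta,w)/(\zeta-z)$ modulo $\psi$, whence
$$(\zeta'-\zeta)\,\partial_\zeta p\;\partial_{\zeta'}p\equiv p(\zeta',w)\,\partial_\zeta p-p(\zeta,w)\,\partial_{\zeta'}p .$$
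Multiply by $w^j$, with $j\le2k-2\rho$, and apply $\nu$. The right-hand side gives zero by (5). Comparing coefficients in $\zeta,\zeta'$ yields $\nu(h_ih_{i'}w^j)=0$, which proves the claim.

Next, $\mathcal V$ embeds in $\mathcal H/\psi\mathcal H$. If $P\in\mathcal V$ lies in $\psi\mathcal H$, both terms on the right of (4) vanish for $l\in[0,k]$. So the coefficient vector of $P(\zeta,\cdot)$ is in $\ker\Gamma$. By Lemma A.2 and Gauss's lemma, $p$ divides $P$ in $\mathbb C[\zeta,w]$. Since $\deg_\zeta P<s$, we get $P=0$.

*Step 3: counting.* By (∗), $2(cs+\rho)\le D\le 2d$, and in particular $s\le d-1$. Apply Lemma 3 i), for the first $\rho$ snapshots, to $p(z,w)\in\psi\mathcal H$. This gives
$$2cs+2\rho\le D\le(s+1)(\rho+1)-1=(\rho+1)s+\rho .$$
Since $\rho\geq 1$, it follows that $2c\le\rho$. Thus $2k+2\le3\rho\le3q$, contradicting $k\ge\lfloor3q/2\rfloor$. ∎

**Corollary 10.** *Suppose that at most $r$ edges of an undirected continuous-time consensus network are disconnected or weakened. Then the nominal and modified trajectories from a common initial state either coincide or meet at no more than $2r-2$ positive times.*

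*Proof.* Assumption 1 holds for every schedule, so Theorem 9 i) applies. ∎

### 4.2 The case of arbitrary agents

Without reciprocity, the symmetric form (2) is unavailable. Moreover, the matrices $A-\lambda B$ may have eigenvalues that do not depend on $\lambda$. These are the *network-invariant modes* of Xue and Roy [16], which the spectral hypotheses of [6, Section 4.2] exclude. Neither difficulty prevents a size-independent bound.

**Theorem 11.** *Let Assumptions 1 and 2 hold, and let $(A,B)$ be arbitrary. The schedule is conclusive whenever*
$$k+1\ge n^2(2b^2r+1),$$
*and in particular whenever $k\ge3n^4r$.*

*Proof.* Call $\mu\in\Sigma$ *fixed* if $\mu\in\sigma(A-\lambda B)$ for all $\lambda$, and *moving* otherwise. There are at most $n$ fixed points. A moving point belongs to $\sigma(A-\lambda B)$ for at most $b$ values of $\lambda$, because $\det(\mu I-A+\lambda B)$ is a nonzero polynomial of degree at most $b$ in $\lambda$.

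Both $\Phi$ and $\bar\Phi$ are similar to block diagonal matrices with $n\times n$ blocks $A-\lambda B$. Hence $f(\Phi)$ and $f(\bar\Phi)$ depend only on the first $n$ Taylor coefficients of $f$ at each $\mu\in\Sigma$, which we call its *jet* at $\mu$. Let $\mathcal J_\mu$ be the space of these jets, and let $\mathcal J$ be the direct sum of the $\mathcal J_\mu$ over the moving points. The jets at the fixed points have total dimension $d_0\le n^2$.

Let $x$ be hidden, and define
$$\beta(f,g)=(f(\Phi)x)^\top(I_N\otimes B^\top)\,g(\Phi)x-(f(\bar\Phi)x)^\top(I_N\otimes B^\top)\,g(\bar\Phi)x .$$
This bilinear form vanishes on $\ker E\times\ker E$.

*Step 1: $\beta$ vanishes on $\mathcal J\times\mathcal J$.* View its restriction $\beta'$ as a block matrix indexed by the moving points. Diagonalizing $\mathcal L$ orthogonally turns the first term of $\beta$ into
$$\sum_{i=1}^N\big(f(A-\lambda_iB)\xi_i\big)^\top B^\top g(A-\lambda_iB)\xi_i$$
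for suitable $\xi_i\in\mathbb R^n$, and similarly for the second term. So the block $(\mu,\mu')$ is zero unless $\mu,\mu'\in\sigma(A-\lambda B)$ for a common $\lambda$. Each block row and each block column therefore has at most $nb$ nonzero blocks.

Suppose that $\beta'\ne0$. Let $\Sigma_1$ and $\Sigma_2$ index its nonzero block rows and columns, and let $s=\max(|\Sigma_1|,|\Sigma_2|)$. Assume $s=|\Sigma_1|$, the other case being symmetric. Select a nonzero block, discard all block rows with a nonzero block in its column, and repeat. This selects at least $s/(nb)$ nonzero blocks, which form the diagonal of a block triangular submatrix. Hence
$$\operatorname{rank}\beta'\ge s/(nb).\tag{6}$$

Let $m=\lfloor(d_0+ns-1)/(k+1)\rfloor$, and let $\mathcal G$ consist of the elements of $\mathcal F_m$ with zero jets at the fixed points. Since $d_0+ns\le n|\Sigma|\le 2nd\le d(k+1)$, Lemma 3 shows that $\mathcal G$ maps onto $\bigoplus_{\mu\in\Sigma_i}\mathcal J_\mu$ for each $i=1,2$. By Lemma 4, the image of $\mathcal G\cap\ker E$ has codimension at most $mq$ in each of these two spaces. The form $\beta'$ vanishes on the product of the two images, so $\operatorname{rank}\beta'\le2mq$.

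With (6), this gives $s\le2nbqm$. In particular $m\ge1$, and
$$m(k+1)<d_0+ns\le n^2+2n^2bqm\le m\,n^2(2b^2r+1),$$
contrary to the hypothesis.

*Step 2: $E$ vanishes on $\mathcal J$.* Since $d_0\le k$, some nonzero combination $f_0$ of $g_0,\dots,g_{d_0}$ has zero jets at the fixed points. The set of fixed points is invariant under conjugation, so the coefficients can be chosen real. By Lemma 3 i), $f_0$ has no other zero in $\Sigma$. As $x$ is hidden,
$$u=f_0(\Phi)x=f_0(\bar\Phi)x\in\mathbb R^d .$$
If $y=\Phi^ju=\bar\Phi^ju$, Step 1 gives
$$0=\beta(z^jf_0,z^{j+1}f_0)=-y^\top(\Delta\otimes B^\top B)y ,$$
and therefore $(\Delta\otimes B)y=0$. By induction $u$ is indiscernible, so $E(pf_0)=0$ for every polynomial $p$. The jets of the functions $pf_0$ fill $\mathcal J$, because $f_0$ is nonzero at every moving point.

*Step 3: conclusion.* By Lemma 3, any jets at the fixed points are attained by an element of $\mathcal F_0$. Since $E$ vanishes on both $\mathcal F_0$ and $\mathcal J$, it vanishes identically. ∎

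In continuous time, Assumption 1 can be dropped for all but isolated sampling rates.

**Corollary 12.** *In continuous time, suppose that all hypotheses of Theorem 9 or of Theorem 11 hold, except possibly Assumption 1. Then the schedule $\theta t_1,\dots,\theta t_k$ is conclusive for every $\theta>0$ outside a set with no finite accumulation point.*

*Proof.* Stack the matrices $e^{\theta t_j\Phi}-e^{\theta t_j\bar\Phi}$, $j\in[1,k]$. The kernel always contains the indiscernible subspace $\mathcal I$, and equals it for small $\theta>0$. Hence some minor of order $d-\dim\mathcal I$ is a nonzero entire function of $\theta$, and the schedule is conclusive away from its zeros. ∎

### 4.3 Lower bounds

The linear dependence on $r$ cannot be improved.

**Proposition 13.** *For every $r\ge2$ and $\tau>0$, there is an undirected continuous-time consensus network with $2r+1$ nodes, and a disconnection of $r$ edges that leaves it connected, for which the schedule $\tau,2\tau,\dots,(r-1)\tau$ is not conclusive.*

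*Proof.* Let $Q=\operatorname{diag}(1,\dots,r)$ and $P=Q+\mathbf 1\mathbf 1^\top$. Choose $\xi\ne0$ with $\mathbf 1^\top Q^j\xi=0$ for $j\in[0,r-2]$. Then $P^j\xi=Q^j\xi$ for $j\le r-1$. With $y_\theta=(Q+\theta I)^{-1}\mathbf 1$,
$$\log P-\log Q=\int_0^\infty\big[(Q+\theta I)^{-1}-(P+\theta I)^{-1}\big]d\theta=\int_0^\infty\frac{y_\theta y_\theta^\top}{1+\mathbf 1^\top y_\theta}\,d\theta .$$
This matrix is positive definite, because the vectors $y_\theta$ span $\mathbb R^r$.

Set $M=cI-\tau^{-1}\log Q$ and $\bar M=cI-\tau^{-1}\log P$. Then $e^{-j\tau M}\xi=e^{-j\tau\bar M}\xi$ for $j\le r-1$. After an orthogonal change of basis, $M-\bar M=\operatorname{diag}(\delta_1,\dots,\delta_r)$ with all $\delta_i>0$. Take $c$ so large that $\eta_i=\bar M_{ii}-\sum_{j\ne i}|\bar M_{ij}|>0$ for all $i$.

We realize these matrices by Gremban's doubling [7], on the nodes $0$ and $i^\pm$, $i\in[1,r]$. The graph of $\bar{\mathcal L}$ has the following edges:

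- $\{0,i^+\}$ and $\{0,i^-\}$, with weight $\eta_i$;
- $\{i^+,j^+\}$ and $\{i^-,j^-\}$, with weight $|\bar M_{ij}|$, if $i<j$ and $\bar M_{ij}<0$;
- $\{i^+,j^-\}$ and $\{i^-,j^+\}$, with weight $\bar M_{ij}$, if $i<j$ and $\bar M_{ij}>0$.

The graph of $\mathcal L$ also has the $r$ edges $\{i^+,i^-\}$, with weights $\delta_i/2$. On vectors of the form $(0,y,-y)$, the Laplacians $\mathcal L$ and $\bar{\mathcal L}$ act as $M$ and $\bar M$. Thus $(0,\xi,-\xi)$ is hidden. It does not lie in $\ker\Delta$, so it is not indiscernible. ∎

**Example 2 (Semidefiniteness cannot be dropped).** Consider continuous-time consensus on the unweighted path $1-2-\dots-N$, with $N\ge4$, and replace the edge $\{2,3\}$ by $\{1,3\}$. Here $r=2$. We claim that the change is dynamically discernible, but that a schedule is conclusive if and only if $k\ge N-2$.

A common eigenpair $(\lambda,v)$ with $\lambda\ne0$ satisfies $\Delta v=0$, that is, $v_1=v_2=v_3$. The first row of $\mathcal Lv=\lambda v$ gives $v_1=0$, and the subsequent rows give $v=0$. So no such eigenpair exists, which is the criterion of [6, Section 2] for dynamical discernibility.

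We have $\bar{\mathcal L}=\Pi\mathcal L\Pi$, where $\Pi$ exchanges nodes $1$ and $2$. Put $y(t)=(e_1-e_2)^\top e^{-t\mathcal L}x$. If $y(0)=0$, the two trajectories differ by $y(t)(e_1-e_2)$. For $k\le N-3$, the $k+1$ equations $y(t_j)=0$ leave a space of dimension at least two, so a non-consensus state is hidden.

Conversely, for every $x$ the difference of the trajectories is a combination of the $N-1$ functions $e^{-\lambda t}$, $\lambda\in\sigma(\mathcal L)\setminus\{0\}$. If it vanishes at $k+1\ge N-1$ times, it is zero by Lemma A.1.

Thus the removal of $\{2,3\}$ alone, or the addition of $\{1,3\}$ alone, needs one snapshot, while the two together need $N-2$.

**Example 3 (The order of the agents matters).** In continuous time, take two nodes joined by one undirected edge, which is disconnected. Let $A=\operatorname{diag}(1,\dots,n)$ and $B=e_1\mathbf 1^\top$. The set $\Sigma$ is real, and Theorem 5 applies with $n_r=1$ and $n_o=n$. Hence $n$ snapshots are needed, and the bound of Theorem 9 fails without reciprocity.

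## 5. Conclusions

For undirected networks subject to disconnections, and under Assumption 1, the discernibility of every state is decided by a number of snapshots that depends only on the number of failed edges and on the order of the agents. This is false for the rewiring of one undirected edge and for the disconnection of one directed edge.

The count in Theorem 5 is exact, and that in Theorem 6 is optimal in continuous time. For undirected continuous-time consensus we have determined the order of growth but not the constant. The worst case lies between $r$ and $\lfloor3r/2\rfloor$ for equally spaced snapshots, and between $r$ and $2r-1$ in general. The optimal dependence on $n$ in Theorem 11 is also open, as is the discrete-time case with general spectrum. All results concern exact measurements of the full state, and they give no margin against noise.

## Appendix

The first three lemmas are classical.

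**Lemma A.1** (Pólya–Szegő [12, Part III, Problem 206.2]). *Let $t_0<\dots<t_k$ be real, and let $p_0,\dots,p_k$ be complex polynomials of degree at most $m$, not all zero. For $\omega\ge0$, the number of zeros of $\sum_jp_j(z)e^{t_jz}$ in the strip $|\operatorname{Im}z|\le\omega$ is at most $(m+1)(k+1)-1+\omega(t_k-t_0)/\pi$.*

**Lemma A.2** (Sylvester; see [10, Section 1.3]). *Let $\Gamma=[\gamma_{i+j}]_{i,j=0}^k$ be a Hankel matrix of rank $\rho\in[1,k]$ over a field of characteristic zero. There is a nonzero $p(w)=\sum_{i=0}^\rho p_iw^i$ with $\sum_ip_i\gamma_{i+l}=0$ for all $l\in[0,2k-\rho]$. The kernel of $\Gamma$ consists of the coefficient vectors of the polynomials $pf$ with $\deg f\le k-\rho$.*

**Lemma A.3** (Horn [9]). *A finite family of vectors can be split into two linearly independent families if and only if every subfamily $Y$ spans a space of dimension at least $|Y|/2$.*

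The last lemma is the construction used in Theorem 6.

**Lemma A.4.** *Let $r\ge2$ and $0=t_0<\dots<t_{2r-2}$. There are real square matrices $M_1,M_2$ with disjoint real spectra and $\operatorname{rank}(M_1-M_2)\le r$, and a real vector $\xi\ne0$, such that $e^{t_jM_1}\xi=e^{t_jM_2}\xi$ for every $j$.*

*Proof.* Put $s=2r$ and $g_j(z)=e^{t_jz}$, and fix a set $Z$ of $(2r-1)s$ real numbers. By Lemma A.1, the functions $z^ig_j$ with $i<s$ form a basis of $\mathbb R^Z$. For each $j\in[1,r-1]$ there is thus a relation
$$z^sg_j+\sum_{i=0}^{s-1}z^ia_{j,i}=0\quad\text{on }Z,$$
where each $a_{j,i}$ is a real combination of $g_0,\dots,g_{2r-2}$. Define $h_{j,0}=g_j$ and $h_{j,i+1}=zh_{j,i}+a_{j,s-1-i}$, so that $h_{j,s}=0$ on $Z$.

Let $K\subseteq\mathbb R^Z$ be spanned by $g_0,\dots,g_{2r-2}$ and by the $h_{j,i}$ with $j\in[1,r-1]$ and $i\in[1,s-1]$. Then
$$\dim K\le(2r-1)+(r-1)(s-1)=|Z|/2.$$
Multiplication by $z$ sends every generator into $K$, except possibly the $r$ functions $g_j$ with $j\notin[1,r-1]$.

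Choose a minimal nonempty subset $Z'\subseteq Z$ such that the space of restrictions $K'=K|_{Z'}$ has dimension $\ell\le|Z'|/2$. Since $g_0=1\in K$, we have $|Z'|\ge2$. By minimality, $\dim K|_Y>|Y|/2$ for every nonempty proper subset $Y\subset Z'$. Taking $|Y|=|Z'|-1$ shows that $|Z'|=2\ell$.

Apply Lemma A.3 to the evaluation functionals on $K'$. It splits $Z'$ into sets $Z_1,Z_2$ of size $\ell$ such that both restriction maps $R_i:K'\to\mathbb R^{Z_i}$ are isomorphisms. Define $M_i=R_i^{-1}\operatorname{diag}(Z_i)R_i$ on $K'$. Its spectrum is $Z_i$.

If $f$ and $zf$ both belong to $K'$, then $M_1f=zf=M_2f$. Such $f$ form a subspace of codimension at most $r$, so $\operatorname{rank}(M_1-M_2)\le r$. Finally, for $\xi=g_0$ and $i=1,2$, we have $e^{t_jM_i}\xi=R_i^{-1}(g_j|_{Z_i})=g_j$. ∎
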